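# Toeplitz Matrices with Quadratically Many Columns Cannot Approach the Welch Bound

Claude

*Autonomous unpublished manuscript*

***Abstract*—For every odd prime $m$, there is an $m\times m^2$ matrix with coherence $1/\sqrt m$, which asymptotically meets the Welch bound. We prove that no Toeplitz matrix can match this for large $m$. If an $m\times n$ complex Toeplitz matrix has coherence at most $\sqrt{(1+\epsilon)/m}$, where $m^{-1/2}\le\epsilon\le\epsilon_0$ for an absolute constant $\epsilon_0$, then $n=\mathcal O(\epsilon^{1/4}m^2)$. The columns need only be nonzero. In particular, coherence $1/\sqrt m$ permits only $\mathcal O(m^{15/8})$ columns, and only $\mathcal O(m^{3/2})$ if the elements are $\pm1$. The proof uses fourth moments of correlations over a sliding window. A cubic-phase example shows that, for $n=m^2$ and $m$ an odd prime, the loss in coherence is at most a constant factor.**

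***Index Terms*—Coherence, Lower bound, Partial correlation, Schur product, Toeplitz matrix, Welch bound.**

## I. Introduction

A deterministic sensing matrix is usually certified through its coherence. For an $m\times n$ matrix $\mathbf\Phi$ with nonzero columns $\mathbf c_0,\dots,\mathbf c_{n-1}$, this is

$$\mu(\mathbf\Phi)=\max_{k\ne l}\frac{|\langle\mathbf c_k,\mathbf c_l\rangle|}{\|\mathbf c_k\|_2\|\mathbf c_l\|_2}.$$

Designs with $n>m$ are measured against the Welch bound [1],

$$m\,\mu(\mathbf\Phi)^2\ge\frac{n-m}{n-1}. \tag{1}$$

Without structural constraints, (1) remains asymptotically sharp at quadratic width. Coherence $1/\sqrt m$ is attained by $m^2$ columns with unit-modulus elements when $m$ is an odd prime [2]. It is attained by $m^2/2$ columns with elements $\pm1$ when $m$ is a power of four [3].

Dolatabadi and Amini [4] used cubic phases to obtain Toeplitz matrices whose coherence is at most about $\sqrt{(2+n/m)(\log n)/m}$, for prime $n$. In comparing this with (1), they noted that Toeplitz matrices form only a small part of the class to which (1) applies. This raises the question of whether the Toeplitz structure itself forces an asymptotic loss. We show that it does at quadratic width.

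### A. Application

Suppose that a pilot sequence passes through a channel with $n$ taps and that $m$ consecutive outputs are recorded. The sensing matrix is then Toeplitz. Its columns are the length-$m$ windows of the pilot, and a wide matrix corresponds to a long delay range observed for a short time.

Periodic pilots behave differently. For a prime $m\ge5$, the cyclic shifts of Alltop's $m$ cubic sequences form $m$ circulant blocks with joint coherence $1/\sqrt m$ [2]. One might hope to obtain the same performance from $m^2$ windows of a single long pilot. Our result rules this out for large $m$, whatever the alphabet or peak power.

### B. Related Works

Upper bounds for Toeplitz matrices come from random pilots [5] and from polynomial phases [4], [6]. Liu and Liu [7] recently obtained order-optimal aperiodic correlations from an explicit estimate for quadratic Weyl sums.

The lower bounds of Welch and Levenshtein [1], [8], and their recent refinements [9], apply to arbitrary vectors. By the examples above, no such bound can exceed $1/\sqrt m$ when $n\le m^2$ and $m$ is an odd prime. Bounds of Welch type for windows of sequences appear in [10], [11]. A bound specific to a different structure, constrained two-dimensional Fourier sampling, is given in [12]. We know of no earlier lower bound for Toeplitz matrices that exceeds $1/\sqrt m$ by a constant factor for $n\le m^2$ and large $m$.

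We borrow three ideas. The entrywise squared modulus of a Gram matrix underlies Gerzon's bound [13]. The fourth moment of the change in a sliding sum is used in [14] for Hamming correlations of frequency-hopping sequences. Our sum of squared short increments is modelled on quadratic variation in probability.

### C. Contributions

We prove that there are absolute constants $\kappa,C'>0$ such that, for large $m$ and $n\ge C'm^{15/8}$, every complex Toeplitz matrix with nonzero columns satisfies

$$m\,\mu(\mathbf\Phi)^2>1+\kappa\min\{1,n/m^2\}^4. \tag{2}$$

Thus a Toeplitz family with $m\to\infty$ can meet (1) asymptotically only if $n=o(m^2)$. At coherence $1/\sqrt m$, the structure costs a power of $m$ in the number of columns. We obtain stronger bounds for real matrices and for elements of equal modulus. The results concern wide matrices and give no obstruction at a fixed aspect ratio.

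### D. Outline

Section II fixes notation and states two known results. Section III proves the lower bound. Section IV gives two examples that limit how far it can be strengthened, and Section V concludes.

## II. Mathematical Preliminaries

Intervals are sets of consecutive integers, and $\ell(A)=\#A/m$ is the normalized size of a set $A$. The symbols $\lesssim$ and $\mathcal O$ hide absolute constants.

For $N\times N$ matrices, **products, powers, moduli and conjugates are entrywise** unless stated otherwise. We write $J$ for the all-ones matrix and put

$$\mathbb E\,Y=\frac1{N^2}\sum_{k,l}Y(k,l),\qquad \mathbb E'Y=\frac1{N^2}\sum_{k\ne l}Y(k,l),\qquad \|Y\|^2=\mathbb E|Y|^2 .$$

The notation $Y\preceq Z$ means that $Z-Y$ is positive semidefinite (PSD).

**Theorem 1** (Schur; see [15, Section 7.5]). *The entrywise product of two PSD matrices is PSD.*

The conjugate of a PSD matrix is PSD, and every PSD matrix $Y$ has $\mathbb EY\ge0$. Hence any product of PSD matrices and their conjugates has nonnegative mean.

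The next result is needed only in Section IV.

**Theorem 2** ([7, Theorem 1]). *If $1\le a<q$ are coprime integers, $1\le L\le q$, and $\theta$ is real, then*

$$\Big|\sum_{i=1}^L\exp\Big(\mathrm j2\pi\big(\tfrac{a}{2q}i^2+\theta i\big)\Big)\Big|\lesssim\sqrt q .$$

## III. Main Result

After reversing their order, the columns of an $m\times n$ Toeplitz matrix are

$$\mathbf c_k=(\phi_k,\phi_{k+1},\dots,\phi_{k+m-1})^T,\qquad 0\le k<n .$$

**Theorem 3.** *There are absolute constants $\epsilon_0,C>0$ with the following property. Let $\mathbf\Phi$ be an $m\times n$ complex Toeplitz matrix with nonzero columns, and suppose that $m\,\mu(\mathbf\Phi)^2\le1+\epsilon$ with $0<\epsilon\le\epsilon_0$.*

*(a) If $\epsilon\ge m^{-1/2}$, or if the elements have equal modulus and $\epsilon\ge m^{-4/5}$, then*

$$n\le C\epsilon^{1/4}m^2 .$$

*(b) Let $\mathbf\Phi$ be real. If $\epsilon\ge m^{-1/3}$, or if the elements have equal modulus and $\epsilon\ge m^{-1/2}$, then*

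$$n\le C\epsilon m^2 .$$

The proof slides two windows along the sequence together and follows their scaled correlation. Near-equality in (1) keeps this correlation close to the unit circle. The Toeplitz structure forces it to move, while a large number of columns prevents it from moving by jumps. These requirements are incompatible for real numbers. For complex numbers, we show that motion along the circle contradicts Theorem 1.

Throughout the section, $m\mu(\mathbf\Phi)^2\le1+\epsilon$ and $1/m\le\epsilon\le\epsilon_0$, with $\epsilon_0$ sufficiently small. We also fix a resolution $\eta$, to be chosen later, such that

$$\eta m\in\mathbb Z,\qquad \epsilon\le\eta\le\sqrt\epsilon . \tag{3}$$

### A. Distribution of the Energy

Let $C_1$ be a sufficiently large absolute constant. Call a multiple $s$ of $m$ *regular* if $0\le s\le n-3m$ and there is $\nu_s>0$ such that

$$\big|\,\|\mathbf c_k\|_2^2/\nu_s-1\big|\le C_1\sqrt\epsilon\qquad(s\le k<s+2m), \tag{4}$$

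and, for every interval $A\subseteq[s,s+3m)$ with $\ell(A)\ge\eta$,

$$\sum_{i\in A}|\phi_i|^2\le C_1\nu_s\,\ell(A). \tag{5}$$

**Lemma 1.** *All but $\mathcal O(1/(\epsilon\eta))$ multiples of $m$ in $[0,n)$ are regular. If the elements have equal modulus, all but $\mathcal O(1)$ are regular.*

*Proof.* The second claim is immediate. For the first, put $\mathbf v_k=\mathbf c_k/\|\mathbf c_k\|_2$ and $a_k(A)=\sum_{i\in A}|v_k(i)|^2$ for $A\subseteq[0,m)$.

Fix a nonempty $A$, and let $S$ be the set of $k$ with $a_k(A)-\ell(A)\ge\sqrt{2\epsilon\ell(A)}$. If $S$ is nonempty, let $M$ be the average of the rank-one projections $\mathbf v_k\mathbf v_k^*$ over $S$. Then

$$\|M-I/m\|_F^2=\|M\|_F^2-\frac1m\le\frac1{\#S}+\frac\epsilon m .$$

Cauchy–Schwarz on the diagonal entries indexed by $A$ gives $2\epsilon\ell(A)\le m\ell(A)(1/\#S+\epsilon/m)$. Thus $\#S\le m/\epsilon$. Deviations of the opposite sign obey the same bound.

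Divide $[0,m)$ into consecutive cells of length $\eta m$, the last possibly shorter. Apply the bound to each cell and to each initial union of cells. Call a column *good* if it has no such deviation on any of these $\mathcal O(1/\eta)$ sets. All but $\mathcal O(m/(\epsilon\eta))$ columns are good.

By (3), a good column has $a_k\le3\eta$ on each cell. Consequently, for every interval $A\subseteq[0,m)$, it satisfies

$$a_k(A)=\ell(A)+\mathcal O(\sqrt\epsilon),\qquad a_k(A)\le3\ell(A)+6\eta . \tag{6}$$

Now divide the column indices into runs of length $\lfloor m/4\rfloor$. Only $\mathcal O(1/(\epsilon\eta))$ runs contain no good column. So, for all but $\mathcal O(1/(\epsilon\eta))$ multiples $s$ of $m$, the interval $[s-m,s+4m)$ lies in $[0,n)$ and every run inside it contains a good column.

For such an $s$, choose good indices $k_1<\dots<k_p$ with $p=\mathcal O(1)$, gaps at most $m/2$, $k_1\le s$, and $k_p\ge s+3m$. Consecutive windows $[k_b,k_b+m)$ overlap in at least $m/2$ positions. Computing the energy of each overlap in two ways by (6) gives

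$$\|\mathbf c_{k_b}\|_2^2=(1+\mathcal O(\sqrt\epsilon))\,\nu_s\quad(1\le b\le p),\qquad \nu_s:=\|\mathbf c_{k_1}\|_2^2 .$$

Every interval in $[s,s+3m)$ splits into $\mathcal O(1)$ pieces, each inside one of these windows. Summing the two estimates in (6) over the pieces proves (4) and (5), respectively. ∎

### B. Moments of Partial Correlations

Let $\mathcal K$ be the union of the blocks $[s,s+m)$ over regular $s$, and let $N=\#\mathcal K$. In Lemmas 2–4 we assume that, for some $\lambda\ge1$,

$$N\ge\max\{m^2/\lambda,\ m/\epsilon\}. \tag{7}$$

For $k$ in the block of $s$ and $0\le i<2m$, put $u_k(i)=\sqrt{m/\nu_s}\,\phi_{k+i}$. For $A\subseteq[0,2m)$, define the PSD matrix

$$X_A(k,l)=\frac1{\sqrt m}\sum_{i\in A}u_k(i)\overline{u_l(i)},\qquad k,l\in\mathcal K .$$

For $0\le t\le m$, write $W_t=[t,t+m)$ and $G_t=X_{W_t}$. Let $R_t$ equal $|G_t|^2-1$ off the diagonal and zero on it.

By (5), every interval $A$ with $\ell(A)\ge\eta$ satisfies

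$$X_A(k,k)\lesssim\sqrt m\,\ell(A). \tag{8}$$

Thus, for a product of two such matrices, $\mathbb E$ and $\mathbb E'$ differ by $\mathcal O(\epsilon)$ times the product of the normalized lengths. For a product of four, they differ by $\mathcal O(\lambda)$ times that product.

**Lemma 2.** *Off the diagonal, $|G_t|^2\le2$ and $|R_t|\le1$. On the diagonal, $|G_t|^2\le2m$. Also $\|R_t\|^2\lesssim\epsilon$. For $A,B\subseteq[0,2m)$,*

$$\mathbb E[X_A\overline{X_B}]=(1+\mathcal O(\sqrt\epsilon))\,\ell(A\cap B)+\sigma(A,B), \tag{9}$$

*where $0\le\sigma(A,B)\le2\ell(A)\ell(B)$. If $A$ and $B$ lie in a common $W_t$, then $\sigma(A,B)\lesssim\epsilon$.*

*Proof.* Put $r(i,i')=N^{-1}\sum_k u_k(i)\overline{u_k(i')}$. Expanding the left side of (9) gives

$$\mathbb E[X_A\overline{X_B}]=\frac1m\sum_{i\in A,\ i'\in B}|r(i,i')|^2 .$$

By the Toeplitz structure, $r(i,i')$ is the average of $\langle\mathbf c_{s+i},\mathbf c_{s+i'}\rangle/\nu_s$ over regular $s$. Hence (4) and the coherence assumption give $r(i,i)=1+\mathcal O(\sqrt\epsilon)$, and $|r(i,i')|^2\le2/m$ for $i\ne i'$. This proves (9), with $\sigma$ defined as the contribution of $i\ne i'$.

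Fix $t$. For $k$ in the block of $s$, put $w_k=\|\mathbf c_{k+t}\|_2^2/\nu_s=1+\mathcal O(\sqrt\epsilon)$. Then $G_t(k,k)=\sqrt m\,w_k$, and

$$e(k,l):=(1+\epsilon)w_kw_l-|G_t(k,l)|^2\ge0\qquad(k\ne l).$$

The pointwise bounds follow.

Let $w$ be the mean of the $w_k$. It is also the mean of $r(i,i)$ over $W_t$, so $\mathbb E|G_t|^2\ge w^2+\sigma(W_t,W_t)$. Therefore

$$\mathbb E'e+\sigma(W_t,W_t)\le\epsilon w^2+2m/N\lesssim\epsilon .$$

This proves the last claim. Finally, $0\le e\le2$ and $R_t=-e+\mathcal O(\sqrt\epsilon)$ off the diagonal, so $\|R_t\|^2\lesssim\epsilon$. ∎

Call a matrix $Y$ *dominated* if $0\preceq Y\preceq|G_t|^2$ for some $t$. Put $\tau(Y)=m\operatorname{tr}(Y)/N^2$.

**Lemma 3.** *If $Y$ and $Z$ are dominated, then*

$$\mathbb E[Y\overline Z]\lesssim\mathbb EY\,\mathbb EZ+\tau(Z)+\epsilon, \tag{10}$$

$$\|Y-(\mathbb EY)J\|^2\lesssim\tau(Y)+\epsilon+\sqrt\epsilon\,\mathbb EY . \tag{11}$$

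*Proof.* Let $\Pi=I-J/N$, and let $Y^\circ=\Pi Y\Pi$ (ordinary matrix products). By Lemma 2, $Y\preceq J+2mI+R_t$, so

$$0\preceq Y^\circ\preceq(2mI+R_t)^\circ . \tag{12}$$

Pairing this with the PSD matrix $Z^\circ$, whose trace is at most that of $Z$, gives

$$\mathbb E[Y^\circ\overline{Z^\circ}]\le2\tau(Z)+\mathcal O(\sqrt\epsilon)\,\|Z^\circ\| .$$

Taking $Y=Z$ shows that $\|Z^\circ\|^2\lesssim\tau(Z)+\epsilon$. Substituting this back gives $\mathbb E[Y^\circ\overline{Z^\circ}]\lesssim\tau(Z)+\epsilon$.

Splitting a vector into its constant and mean-zero parts shows that $Y\preceq2(\mathbb EY)J+2Y^\circ$, and likewise for $Z$. Since $\mathbb EY^\circ=\mathbb EZ^\circ=0$, this proves (10).

For (11), let $\mathbf f$ be the constant unit vector. With ordinary matrix-vector products,

$$\|Y-(\mathbb EY)J\|^2=\|Y^\circ\|^2+2N^{-2}\|\Pi Y\mathbf f\|_2^2 .$$

Factoring $Y$ through its matrix square root gives

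$$\|\Pi Y\mathbf f\|_2^2\le\|Y^\circ\|_{\rm op}\,\mathbf f^*Y\mathbf f=N\|Y^\circ\|_{\rm op}\,\mathbb EY .$$

By (12) and (7), $\|Y^\circ\|_{\rm op}\le2m+N\|R_t\|\lesssim N\sqrt\epsilon$, which proves (11). ∎

If $A_1,\dots,A_p$ are disjoint subsets of one $W_t$, then $\sum_b|X_{A_b}|^2$ is dominated. Indeed, the remaining terms in the expansion of $|G_t|^2$ are PSD by Theorem 1. In particular, (8)–(10) give

$$\|X_AX_B\|^2\lesssim\ell(A)\ell(B)+\lambda\,\ell(A)^2+\epsilon \tag{13}$$

for all intervals $A,B\subseteq[0,2m)$ with $\eta\le\ell(A)\le\ell(B)\le1$.

### C. Sliding the Window

When a window moves, one partial correlation leaves and another enters. The last estimate below says that the entering term is approximately a reflection of the leaving term.

**Lemma 4.** *Let $A=[t,t+\alpha m)\subseteq[0,m)$, with $\alpha m\in\mathbb Z$ and $\alpha\ge\eta$. Put*

$$G=G_t,\quad U=X_A,\quad V=X_{A+m},\quad D=V-U,\quad \beta=\epsilon+\lambda\alpha^2 .$$

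*Then*

$$\mathbb E'|D|^2=2\alpha+\mathcal O(\beta),\qquad \mathbb E|D|^4\lesssim\beta,\qquad \mathbb E'\big(\operatorname{Re}\overline GD\big)^2\lesssim\beta, \tag{14}$$

$$\mathbb E'\big|V-G^2\overline U\big|^2\lesssim\beta . \tag{15}$$

*Proof.* The first estimate follows from (8), (9) and $\alpha\sqrt\epsilon\le\beta$. By (13), each of $\|U^2\|^2$, $\|V^2\|^2$ and $\|UV\|^2$ is $\mathcal O(\beta)$, which gives the second. Since $G+D=G_{t+\alpha m}$, we have off the diagonal

$$2\operatorname{Re}\overline GD=R_{t+\alpha m}-R_t-|D|^2 .$$

This gives the third.

For (15), put $T=\overline GV-G\overline U$. Then $\operatorname{Re}T=\operatorname{Re}\overline GD$. The identity $|T|^2=2(\operatorname{Re}T)^2-\operatorname{Re}(T^2)$ becomes

$$|T|^2=2\big(\operatorname{Re}\overline GD\big)^2-\operatorname{Re}\big(\overline G^2V^2+G^2\overline U^2\big)+2\operatorname{Re}\big(|G|^2V\overline U\big).$$

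The matrix $\overline G^2V^2+G^2\overline U^2$ is PSD. By (8), its $\mathbb E'$ is therefore at least $-\mathcal O(\lambda\alpha^2)$. Since $A$ and $A+m$ are disjoint, (8) and (9) give

$$\big|\mathbb E'[|G|^2V\overline U]\big|\le\big|\mathbb E'[V\overline U]\big|+\|R_t\|\,\|UV\|\lesssim\beta .$$

Hence $\mathbb E'|T|^2\lesssim\beta$. Off the diagonal, $V-G^2\overline U=GT-R_tV$ and $|G|^2\le2$. Finally, $\|R_tV\|^2\le\|R_t^2\|\,\|V^2\|\lesssim\beta$, because $|R_t|\le1$. ∎

### D. Proof of Theorem 3

Let $K$ be a large absolute integer. We choose $K$ first and then $\epsilon_0$ small in terms of $K$. In deriving the two contradictions below, no implied constant depends on $K$.

*Part (b).* Take $\eta=\lceil K\epsilon m\rceil/m\in[K\epsilon,2K\epsilon]$ and $\lambda=1/(K^2\epsilon)$. For small $\epsilon_0$, (3) holds and $\lambda\ge1$.

Suppose that (7) holds. Apply Lemma 4 with $t=0$ and $\alpha=\eta$, so that $\beta\le5\epsilon$. All the matrices are real. Writing $R=R_0$ and $R'=R_{\eta m}$, we have off the diagonal

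$$(R'-R)^2=D^2(G_0+G_{\eta m})^2=D^2\,(4+2R+2R'-D^2).$$

Thus $D^2\lesssim R^2+R'^2+D^4$, and so $\mathbb E'D^2\lesssim\epsilon$. But (14) gives $\mathbb E'D^2\ge2K\epsilon-\mathcal O(\epsilon)$, which is a contradiction for large $K$.

Therefore $N<\max\{K^2\epsilon m^2,m/\epsilon\}$. By Lemma 1, $n-N$ is $\mathcal O(m/\epsilon^2)$ in general and $\mathcal O(m)$ for equal moduli. In the respective ranges of $\epsilon$, all these terms are $\mathcal O(\epsilon m^2)$.

*Part (a).* Put $x=\epsilon^{1/4}$, and choose three scales $\eta\le\rho\le h$ as follows:

$$\eta=\frac{\lceil x^3m\rceil}{m},\qquad q=\lceil x/\eta\rceil,\qquad \rho=q\eta,\qquad h=K\rho,\qquad \lambda=\frac1{K^2x}.$$

For small $\epsilon_0$, we have $\eta\in[x^3,2x^3]$, $\rho\in[x,2x]$, $h\le1/2$ and $\lambda\ge1$, and (3) holds. Moreover,

$$\epsilon\le\eta\rho,\qquad \sqrt\epsilon\le\rho^2,\qquad \lambda\eta\le\rho^2,\qquad h^2\le\lambda h^2\le2\rho . \tag{16}$$

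Suppose again that (7) holds. We construct two PSD matrices whose inner product is negative.

*Step 1: one long move.* Let $G,U,V,D$ be as in Lemma 4 with $t=0$ and $\alpha=h$. Here $\beta\lesssim\rho$. Define

$$P=2GV+D^2=2X_{[hm,m)}V+U^2+V^2,\qquad F=\overline G^2P .$$

The second expression shows that $P$ is PSD. Off the diagonal, both $G$ and $D=G_{hm}-G_0$ are bounded. Hence

$$|P|+|F|\lesssim|U|+|V|\quad\text{off the diagonal},\qquad \mathbb E'|F|^2\lesssim h . \tag{17}$$

We compute the mean of

$$\operatorname{Re}F=2\operatorname{Re}\big(|G|^2\overline GV\big)+2\big(\operatorname{Re}\overline GD\big)^2-|G|^2|D|^2 .$$

Split $G=U+X_{[hm,m)}$. The intervals $[hm,m)$ and $[m,m+hm)$ are disjoint and lie in $W_{hm}$, so Lemma 2 gives $0\le\mathbb E[\overline GV]\le2h^2+\mathcal O(\epsilon)$. Removing the diagonal costs $\mathcal O(\epsilon)$. Inserting the factor $|G|^2=1+R_0$ then costs $\mathcal O(\|R_0\|\,\|V\|)=\mathcal O(\sqrt\epsilon)$. So the first term contributes $\mathcal O(\rho)$.

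By (14), the second term also contributes $\mathcal O(\rho)$, and

$$\mathbb E'[|G|^2|D|^2]=\mathbb E'|D|^2+\mathbb E[R_0|D|^2]=2h+\mathcal O(\rho).$$

Therefore

$$\operatorname{Re}\mathbb E'F=-2h+\mathcal O(\rho). \tag{18}$$

*Step 2: many short moves.* For $0\le b<q$, put $t_b=b\eta m$ and $A_b=[t_b,t_b+\eta m)$. Define

$$U_b=X_{A_b},\qquad V_b=X_{A_b+m},\qquad Q=\sum_b|U_b|^2,\qquad Z=\sum_bU_bV_b .$$

The matrix $Z$ is PSD, and $Q$ is dominated. By (8) and (9),

$$\mathbb EQ=(1+\mathcal O(\sqrt\epsilon))\rho\ge\rho/2,\qquad \tau(Q)\lesssim\lambda\eta\rho .$$

Thus (11) and (16) give $\|Q-(\mathbb EQ)J\|^2\lesssim\rho^3$. By (17), (18) and Cauchy–Schwarz,

$$\operatorname{Re}\mathbb E'[QF]\le-\rho h+\mathcal O\big(\rho^2+\sqrt{\rho^3h}\big)=-K\rho^2+\mathcal O(\sqrt K\rho^2). \tag{19}$$

*Step 3: replacing $G^2Q$ by $Z$.* Off the diagonal,

$$|V_b-G^2\overline{U_b}|\lesssim|V_b-G_{t_b}^2\overline{U_b}|+|G_{t_b}-G_0|\,|U_b| .$$

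We bound the first term by (15) with $\alpha=\eta$. For the second, $G_{t_b}-G_0=X_{[m,m+t_b)}-X_{[0,t_b)}$. These intervals are either empty or have normalized length in $[\eta,\rho]$, so (13) applies. Together with (16), this gives

$$\mathbb E'|V_b-G^2\overline{U_b}|^2\lesssim\epsilon+\lambda\eta^2+\eta\rho\lesssim\eta\rho .$$

Similarly, (13), (16) and (17) give $\mathbb E'|U_bP|^2\lesssim\eta h$. Since

$$\overline ZP-QF=\sum_b\overline{\big(V_b-G^2\overline{U_b}\big)}\;\overline{U_b}\,P,$$

Cauchy–Schwarz yields

$$\big|\mathbb E'[\overline ZP]-\mathbb E'[QF]\big|\lesssim q\sqrt{\eta\rho}\sqrt{\eta h}=\sqrt K\rho^2 . \tag{20}$$

*Step 4: positivity.* By (8), the diagonal entries of $Z$ are $\mathcal O(m\eta\rho)$ and those of $P$ are $\mathcal O(mh)$. The diagonal therefore contributes $\mathcal O(\lambda\eta\rho h)=\mathcal O(\rho^2)$ to $\mathbb E[\overline ZP]$. Combining Theorem 1 with (19) and (20), we obtain

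$$0\le\mathbb E[\overline ZP]\le-K\rho^2+\mathcal O(\sqrt K\rho^2).$$

This is impossible for large $K$.

Therefore $N<\max\{K^2\epsilon^{1/4}m^2,m/\epsilon\}$. By Lemma 1, $n-N$ is $\mathcal O(m\epsilon^{-7/4})$ in general and $\mathcal O(m)$ for equal moduli. In the respective ranges of $\epsilon$, all these terms are $\mathcal O(\epsilon^{1/4}m^2)$. ∎

**Corollary 1.** *Let $m$ be sufficiently large, and let $\mathbf\Phi$ be an $m\times n$ Toeplitz matrix with nonzero columns. Then (2) holds whenever $n\ge C'm^{15/8}$. If $\mu(\mathbf\Phi)\le1/\sqrt m$, then $n$ obeys the following bounds.*

| Elements | Number of columns |
|---|---|
| Arbitrary complex | $\mathcal O(m^{15/8})$ |
| Complex, equal modulus | $\mathcal O(m^{9/5})$ |
| Arbitrary real | $\mathcal O(m^{5/3})$ |
| $\pm1$ | $\mathcal O(m^{3/2})$ |

*Proof.* Choose $0<\kappa\le\epsilon_0$ with $C\kappa^{1/4}<1$, and let $C'=\kappa^{-1/4}$. For large $m$ and $n\ge C'm^{15/8}$, the number $\epsilon=\kappa\min\{1,n/m^2\}^4$ is at least $m^{-1/2}$. If (2) failed, Theorem 3(a) would give $n\le C\kappa^{1/4}n<n$.

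For the table, apply Theorem 3 with the smallest permitted $\epsilon$ in each of its four cases. ∎

The first row also applies to any Toeplitz matrix with $n>m$ that attains equality in (1). In that setting, it replaces Gerzon's bound $n\le m^2$ by a smaller power of $m$.

## IV. Examples

**Quadratic width with a constant loss.** Let $m$ be an odd prime, let $n=m^2$, and take

$$\phi_i=\exp\Big(\mathrm j2\pi\Big(\frac{i^3}{3m}+\frac{i^2}{2m^2}\Big)\Big).$$

This is the cubic form used in [4], with modulus $m$ in place of $n$ and a particular quadratic coefficient. For $d=k-l\in[1,m^2)$, the phase in $\langle\mathbf c_k,\mathbf c_l\rangle$ is, up to a constant,

$$\frac dm\,i^2+\Big(\frac{d(k+l)}m+\frac d{m^2}\Big)i .$$

Suppose first that $m\nmid d$. Since $i^2\equiv i\pmod 2$, reducing $2d$ modulo $m$ changes only the linear coefficient. Theorem 2 then bounds the sum by $\mathcal O(\sqrt m)$. If instead $d=bm$ with $0<b<m$, the phase equals $bi/m$ modulo one and the sum vanishes.

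Thus $\mu(\mathbf\Phi)\lesssim1/\sqrt m$. With (2), this shows that for large prime $m$ the infimum of $m\mu^2$ over $m\times m^2$ Toeplitz matrices lies between two absolute constants, both strictly greater than one.

**Width $m^{3/2}$ without a loss.** This example adapts the Steiner construction of [16]. Let $q$ be a prime power and $m=q^2+q+1$. By Singer's theorem [17], there are $s_0,\dots,s_q\in[0,m)$ such that every nonzero residue modulo $m$ is a difference $s_a-s_{a'}$ in exactly one way. Take $n=(q+1)m$ and

$$\phi_{bm+s_a}=\exp\big(\mathrm j2\pi\,ab/(q+1)\big),$$

with all other elements zero.

Every column has squared norm $q+1$. If $k\not\equiv l\pmod m$, the supports of $\mathbf c_k$ and $\mathbf c_l$ meet in exactly one row. If $k-l=bm$ with $0<b\le q$, their inner product is $\sum_a\exp(\mathrm j2\pi ab/(q+1))=0$.

Hence $\mu(\mathbf\Phi)=1/(q+1)<1/\sqrt m$, while $n>m^{3/2}$. The exponent $15/8$ in Corollary 1 therefore cannot be lowered below $3/2$.

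## V. Conclusion

A Toeplitz matrix with quadratically many columns stays a constant factor above the Welch bound, although unstructured matrices of that width can meet the bound asymptotically. No change of phase polynomial, alphabet or amplitude profile removes this loss.

We have not optimized the constants, and we do not claim that the exponents are sharp. For arbitrary complex Toeplitz matrices with coherence at most $1/\sqrt m$, the largest possible growth exponent of the width lies between $3/2$ and $15/8$. Its exact value remains open.

## References

[1] L. R. Welch, "Lower bounds on the maximum cross correlation of signals," *IEEE Trans. Inf. Theory*, vol. 20, pp. 397–399, 1974.

[2] W. O. Alltop, "Complex sequences with low periodic correlations," *IEEE Trans. Inf. Theory*, vol. 26, pp. 350–354, 1980.

[3] A. R. Calderbank, P. J. Cameron, W. M. Kantor, and J. J. Seidel, "$\mathbb Z_4$-Kerdock codes, orthogonal spreads, and extremal Euclidean line-sets," *Proc. London Math. Soc.*, vol. 75, pp. 436–480, 1997.

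[4] H. M. Dolatabadi and A. Amini, "Deterministic design of Toeplitz matrices with small coherence based on Weyl sums," *IEEE Signal Process. Lett.*, vol. 26, 2019, doi:10.1109/LSP.2019.2923843.

[5] J. Haupt, W. U. Bajwa, G. Raz, and R. Nowak, "Toeplitz compressed sensing matrices with applications to sparse channel estimation," *IEEE Trans. Inf. Theory*, vol. 56, pp. 5862–5875, 2010.

[6] V. Saligrama, "Aperiodic sequences with uniformly decaying correlations with applications to compressed sensing and system identification," *IEEE Trans. Inf. Theory*, vol. 58, pp. 6023–6036, 2012.

[7] H. Liu and Z. Liu, "An explicit upper bound of generalized quadratic Gauss sums and its applications for asymptotically optimal aperiodic polyphase sequence design," arXiv:2601.16599.

[8] V. I. Levenshtein, "Bounds on the maximal cardinality of a code with bounded modulus of the inner product," *Soviet Math. Dokl.*, vol. 25, pp. 526–531, 1982.

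[9] R. Castellano, D. Grinko, S. Boreiri, N. Brunner, and J. Pauwels, "Stronger Welch bounds and optimal approximate $k$-designs," arXiv:2602.13099.

[10] K. G. Paterson and P. J. G. Lothian, "Bounds on partial correlations of sequences," *IEEE Trans. Inf. Theory*, vol. 44, pp. 1164–1175, 1998.

[11] K.-U. Schmidt, "The correlation measures of finite sequences: limiting distributions and minimum values," arXiv:1404.0172.

[12] N. J. Myers, "Two-dimensional Fourier compressed sensing under a fixed readout budget per channel," arXiv:2607.03611.

[13] P. W. H. Lemmens and J. J. Seidel, "Equiangular lines," *J. Algebra*, vol. 24, pp. 494–512, 1973.

[14] "Joint lower bounds on the maximum partial Hamming correlation of frequency-hopping sequence sets," arXiv:2612.44981, Section 6.3.

[15] R. A. Horn and C. R. Johnson, *Matrix Analysis*, 2nd ed. Cambridge University Press, 2013.

[16] M. Fickus, D. G. Mixon, and J. C. Tremain, "Steiner equiangular tight frames," *Linear Algebra Appl.*, vol. 436, pp. 1014–1027, 2012.

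[17] J. Singer, "A theorem in finite projective geometry and some applications to number theory," *Trans. Amer. Math. Soc.*, vol. 43, pp. 377–385, 1938.
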